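# A Tower Lower Bound for Stochastic DCA in Group Variable Selection and its Application to the Choice of DC Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic DCA was proposed for selecting variables in logistic regression through an exponential approximation of the $\ell_{2,0}$-norm. Its objective values are known to converge almost surely. We show that this convergence admits no elementary rate. For every $k$ and every value of the approximation parameter, we construct a two-class dataset with $k+3$ variables and $4k+6$ samples, together with a trade-off parameter $\lambda$ of order $k^{-5}$. Started at zero with uniformly sampled batches, the algorithm converges almost surely to the global minimizer and discards the one redundant variable in finite time. Yet, for every sequence of batches, it keeps that variable and stays at least $\lambda$ above the optimal value for a number of iterations that is a tower of $k$ exponentials. As an application, we separate two DC decompositions of this problem: if the loss is left in the convex subproblem, DCA selects the right variables at its first iteration.

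## 1. Introduction

This paper concerns the problem

$$\min_{w=(W,b)}\Big\{f(w)=\frac1n\sum_{i=1}^n f_i(w)+\lambda\sum_{j}\big(1-e^{-\alpha\|W_{j,:}\|_2}\big)\Big\},\tag{1}$$

where $W\in\mathbb R^{d\times Q}$, $b\in\mathbb R^Q$, and

$$f_i(w)=\log\sum_{r=1}^Q\exp(b_r+W_{:,r}^Tx_i)-b_{y_i}-W_{:,y_i}^Tx_i$$

is the logistic loss of the sample $(x_i,y_i)$. Variable $j$ is selected when the row $W_{j,:}$ is nonzero. The last sum in (1) is the exponential approximation (Bradley & Mangasarian, 1998) of $\|W\|_{2,0}$, the number of selected variables.

Le Thi et al. (2017; 2020) solve (1) by a stochastic version of the Difference of Convex functions Algorithm, called SDCA. Their DC decomposition makes each iteration explicit. They prove that, almost surely, the objective values converge, the steps are square summable and all limit points are critical. The method is related to MISO (Mairal, 2015) and Finito (Defazio et al., 2014).

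Later work strengthened such guarantees in two directions. The first gives polynomial bounds on the time needed to reach an approximately critical point, for MISO (Qian et al., 2019) and for variance-reduced DCA (Le Thi et al., 2022; Nguyen et al., 2025). For DCA, tight polynomial bounds of this kind are known (Abbaszadehpeivasti et al., 2024; Gratton & Toint, 2026). The second direction concerns the limit itself. Latafat et al. (2022) obtain convergence of the whole Finito/MISO sequence under essentially cyclic sampling and the Kurdyka–Łojasiewicz property. Poon et al. (2018) prove finite identification of the support for SAGA and Prox-SVRG, and Nutini et al. (2019) bound the identification time of the proximal gradient method on strongly convex problems.

One may therefore hope to bound the time that SDCA needs to reach its final set of variables, or to approach its final value, at least when it converges to a global minimizer. For general smooth functions, Du et al. (2017) showed that gradient descent can need exponential time, using a function assembled from splines around a sequence of saddle points. Problem (1) leaves much less freedom, since only the data and two parameters can be chosen.

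The earlier work closest to ours is that of Soudry et al. (2018, Appendix C). They showed that iterated logarithms appear in the diverging iterates of gradient descent for unpenalized logistic regression on degenerate separable data. We borrow this mechanism. In their setting it does not slow down the objective, which decreases as $O(1/l)$ in the number $l$ of iterations.

**Our contribution:** We construct two-class instances of (1), with data scaled to $\alpha$ and with $1/\lambda$ polynomial in $d$, on which SDCA started at zero behaves as follows.

- Under uniform sampling it converges almost surely to the global minimizer and identifies its support. This minimizer has polynomial norm, and it is the only critical point in a convex cone containing all the iterates.
- Before that, it selects a redundant variable and remains $\lambda$-suboptimal for a number of iterations that is a tower of $d-3$ exponentials. This holds for every admissible decomposition parameter and every sequence of batches, including full batches.
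- An increase of $\alpha$ by a relative amount as small as the inverse of a tower makes the delay infinite.

We know of no comparable lower bound for penalized logistic regression. The construction makes the tail of the penalty act as the last member of a chain of samples. The analysis rests on a maximum principle that handles stored gradients of arbitrary age. We also show that another DC decomposition finds the right variables on the same instances with one convex subproblem.

Section 2 presents the dataset and proves the lower bound. Section 3 applies it to iteration bounds and to the choice of decomposition, and Section 4 gives conclusions and limitations.

## 2. Lower bound for stochastic DCA

### 2.1. Outline of DCA and stochastic DCA

To minimize a difference $g-h$ of convex functions, DCA repeatedly replaces $h$ by its tangent at the current point and minimizes the result (Pham Dinh & Le Thi, 1997). Let $L$ be a Lipschitz constant of all the $\nabla f_i$, let $\rho>L$, and put

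$$\tilde h(W)=\sum_j\big(\alpha\|W_{j,:}\|_2-1+e^{-\alpha\|W_{j,:}\|_2}\big).$$

This function is convex and continuously differentiable. Le Thi et al. (2017) write $f=g-\frac1n\sum_ih_i$ with

$$g=\frac\rho2\|w\|^2+\lambda\alpha\sum_j\|W_{j,:}\|_2,\qquad h_i=\frac\rho2\|w\|^2-f_i+\lambda\tilde h,\tag{2}$$

and they renew only some of the tangents at each iteration.

> **Algorithm 1** SDCA for problem (1), started at zero
>
> **Initialization:** $w^0=0$ and $s_0=\{1,\dots,n\}$.
>
> **For** $l=0,1,\dots$
> 1. Set $v_i=\nabla h_i(w^l)$ for $i\in s_l$, leaving the other $v_i$ unchanged.
> 2. Set $(V,b^{l+1})=\frac1{\rho n}\sum_iv_i$ and $W^{l+1}_{j,:}=(\|V_{j,:}\|_2-\lambda\alpha/\rho)_+V_{j,:}/\|V_{j,:}\|_2$, with $0/0=0$.
> 3. Choose a batch $s_{l+1}\subset\{1,\dots,n\}$.

*Uniform sampling* means that $s_1,s_2,\dots$ are independent and uniform among the subsets of a fixed positive size. Size $n$ gives DCA. For $l\ge1$, let $t_i=t_i(l)$ be the largest $t<l$ with $i\in s_t$. We use two properties.

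(i) For all batches, $f(w^l)\le f(0)$ and $\sum_l\|w^{l+1}-w^l\|^2\le2f(0)/\rho$.

(ii) Under uniform sampling, $\max_i\|w^l-w^{t_i(l)}\|\to0$ almost surely.

Both come from the argument of Le Thi et al. (2017, Theorem 1). The point $w^l$ minimizes the majorant $T^l\ge f\ge0$ obtained by linearizing each $h_i$ at $w^{t_i(l)}$. Strong convexity of $g$ and of the $h_i$ gives $T^1(w^1)\le f(0)-\frac\rho2\|w^1\|^2$ and

$$T^{l+1}(w^{l+1})\le T^l(w^l)-\frac\rho2\|w^{l+1}-w^l\|^2-\frac{\rho-L}{2n}\sum_{i\in s_l}\|w^l-w^{t_i(l)}\|^2 .$$

Summing gives (i). Under uniform sampling, taking expectations shows that $\sum_l\sum_i\|w^l-w^{t_i(l)}\|^2$ has finite mean, which gives (ii).

### 2.2. Dataset

Fix an integer $k\ge1$ and real numbers

$$c\ge10^{20}k,\qquad 0<\lambda\le c^{-5},\qquad\alpha_0>0.\tag{3}$$

We have not optimized the constants. Let $d=k+3$, let $e_0,\dots,e_{k+2}$ be the standard basis of $\mathbb R^d$, and put $D_m=1+c^2m$. The set $Z$ consists of the $2k+3$ vectors

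$$a_m=\frac{e_0+c(e_1+\dots+e_m)}{D_m}\quad(1\le m\le k),\qquad e_j\quad(1\le j\le k+1),$$

$$z_\circ=\tfrac14(e_{k+1}+e_{k+2}),\qquad z_*=3e_0-\lambda(e_1+\dots+e_{k+2}).$$

Each $z\in Z$ gives a sample $\alpha_0z/\sqrt2$ of class 1 and a sample $-\alpha_0z/\sqrt2$ of class 2. Thus $Q=2$ and $n=4k+6$. We consider (1) with $\alpha=\theta\alpha_0$, where $1\le\theta\le2$.

Set

$$u=\frac{\alpha_0}{\sqrt2}(W_{:,1}-W_{:,2}),\qquad\beta=b_1-b_2,\qquad M_z=\langle z,u\rangle,\qquad\varepsilon=n\lambda .$$

The subscripts $a_m,z_\circ,z_*$ are abbreviated to $m,\circ,*$. Let $\ell(t)=\log(1+e^{-t})$ and $\psi=-\ell'$. The two samples given by $z$ have losses $\ell(M_z+\beta)$ and $\ell(M_z-\beta)$. Since $\ell$ is strictly convex and $\alpha_0\|W_{j,:}\|_2\ge|u_j|$,

$$nf(w)\ge\Phi(u):=2\sum_{z\in Z}\ell(M_z)+\varepsilon\sum_j\big(1-e^{-|u_j|}\big).\tag{4}$$

For $\theta=1$, equality holds exactly when $W_{:,1}=-W_{:,2}$ and $\beta=0$. Along the ray $u=t(1,\dots,1,0)$ all margins $M_z$ tend to $+\infty$. Hence, for every $\theta$,

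$$\inf f\le(d-1)\lambda.\tag{5}$$

The following picture is only a guide and is not used in the proofs. With $a_0=e_0$ we have $\langle a_m,a_r\rangle=1/D_{\max(m,r)}$. As a result, the accumulated gradient weight of $a_k$ grows like $\log l$, that of $a_{k-1}$ like $\log\log l$, and so on. For $\theta=1$ the penalty on $u_0$ acts as a further sample $a_0$ with a small negative weight. It takes over only when the $k$-fold logarithm becomes large. Then $u_0$ falls, the sample $z_*$ pulls the other variables back, and the last of them reaches zero.

Throughout, $K=2e^{18}$ and $C=e^6K^2$. By (3),

$$c\ge10Ck,\qquad 10\lambda\le\varepsilon\le10k\lambda\le c^{-4},\qquad D_k\le2c^2k.$$

### 2.3. Estimates valid for all batches

For a sequence $X^0,X^1,\dots$, define its *drift* at an index $l\ge1$ by

$$\Delta X^l=X^l-\frac1n\sum_iX^{t_i(l)}.$$

The operator $\Delta$ is linear, and a sequence is determined by $X^0$ and its drifts. We omit the index when all quantities are taken at the same $l$.

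**Lemma 1.** *Let $X$ be a real sequence.*

*a) If $\varphi$ is convex and $\xi\in\partial\varphi(X^l)$, then $\Delta\varphi(X)\le\xi\,\Delta X$ at $l$.*

*b) Suppose that $X^0\le B$, and that $\Delta X^l\le0$ whenever $1\le l\le l'$ and $X^l>B$. Then $X^l\le B$ for all $l\le l'$.*

*c) If $|\Delta X^l|\le\delta$ for all $l$, then any two of $X^l,X^{t_1(l)},\dots,X^{t_n(l)}$ differ by at most $n\delta$.*

*Proof.* a) Average the inequalities $\varphi(X^l)-\varphi(X^{t_i})\le\xi(X^l-X^{t_i})$.

b) At the first index with $X^l>B$ the drift would be positive.

c) Suppose that the stored values $X^{t_i(l)}$ differ pairwise by at most $n\delta$, as they do for $l=1$. Each is within $(n-1)\delta$ of their mean, hence within $n\delta$ of $X^l$. The values stored at $l+1$ are among these $n+1$ numbers, so induction applies. □

Let $z^{(i)}\in Z$ be the vector that gives sample $i$, and let $\sigma_i=1$ for class 1 and $\sigma_i=-1$ for class 2. Put

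$$\eta=\frac{\alpha_0^2}{\rho n},\qquad\psi_i=\psi\big(\langle z^{(i)},u^{t_i}\rangle+\sigma_i\beta^{t_i}\big).$$

Define nonnegative sequences $\mu_z$ and $\nu_j$, starting at $0$, by

$$\Delta\mu_z=\eta\sum_{i:\,z^{(i)}=z}\psi_i,\qquad\Delta\nu_j=\eta\lambda\theta\sum_ie^{-\theta|u_j^{t_i}|}.$$

Note that $\Delta\mu_z\le2\eta$ and $\Delta\nu_j\le\theta\eta\varepsilon$. For $1\le j\le k+1$ put $\kappa_j=\mu_{e_j}-\nu_j$.

**Lemma 2.** *All iterates satisfy $W_{:,1}=-W_{:,2}$, $b_1=-b_2$, $u\ge0$ and $|\beta|\le6$. At every $l\ge1$,*

$$u_j=\Big(\frac1n\sum_iu_j^{t_i}+\sum_zz_j\Delta\mu_z-\Delta\nu_j\Big)_+,\qquad\beta=\frac1n\sum_i\Big(\beta^{t_i}+\frac2\rho\sigma_i\psi_i\Big),\tag{6}$$

$$\frac\eta Ke^{-(M_z)_+}\le\Delta\mu_z\le K\eta e^{-M_z},\qquad\frac{\eta\varepsilon}Ke^{-\theta u_j}\le\Delta\nu_j\le K\eta\varepsilon e^{-\theta u_j}.\tag{7}$$

*Moreover, at every $l\ge1$ we have $\Delta\kappa_j\ge0$ and $u_0,\dots,u_{k+1}>0$.*

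*Proof.* The Hessian of $f_i$ at $0$ has norm $(1+\|x_i\|^2)/2$. Using $z_*$ we get $\rho>\frac12+\frac94\alpha_0^2$, so $2/\rho<4$ and $n\eta<4/9$.

Algorithm 1 preserves the two symmetries. In the coordinates $(u,\beta)$, step 2 gives the stated formula for $\beta$. If the stored $u^{t_i}$ are nonnegative, it obtains $u_j$ by soft thresholding, at level $\theta\eta\varepsilon$, the number

$$\frac1n\sum_iu_j^{t_i}+\sum_zz_j\Delta\mu_z+(\theta\eta\varepsilon-\Delta\nu_j).$$

This number is at least $-2\eta\lambda\ge-\theta\eta\varepsilon$. Hence (6) and $u\ge0$ follow by induction.

For each $j$, the positive entries $z_j$ sum to at most $13/4$. So (6) gives $n|\Delta u_j|\le\frac{13}2n\eta<3$. By Lemma 1c, the current and stored points $u$ differ pairwise by at most $3$ in each coordinate. Since $\|z\|_1\le4$, their margins differ by at most $12$.

Each summand in the formula for $\beta$ is nondecreasing in $\beta^{t_i}$, because $|\psi'|\le1/4$. If all $\beta^{t_i}\le6$, it follows that

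$$\beta\le6+\frac2{\rho n}\sum_z\big[\psi(m_z+6)-\psi(m_z'-6)\big]\le6,$$

where $m_z,m'_z$ are the stored margins of the two samples given by $z$. The bound $\beta\ge-6$ is symmetric. Thus the argument of $\psi_i$ is within $18$ of the current margin. Now (7) follows from $\frac12e^{-t_+}\le\psi(t)\le e^{-t}$ and $|u_j-u_j^{t_i}|\le3$.

By (7), $\Delta\kappa_j\ge\eta e^{-u_j}/(2K)$. If $u_j=0$ with $1\le j\le k+1$, the expression in parentheses in (6) is at least $\eta/(2K)-2\eta\lambda>0$, a contradiction. If $u_0=0$, then $M_*\le0$ and that expression is at least $3\eta/K-2\eta\varepsilon>0$, again a contradiction. □

Thus only $u_{k+2}$ is ever truncated in (6). Put $P_m=\sum_{r=1}^k\mu_r/D_{\max(m,r)}$, so that $P_1\ge\dots\ge P_k$. For $1\le j,m\le k$ we obtain

$$u_0=P_1+3\mu_*-\nu_0,\qquad u_j=c\sum_{r=j}^k\frac{\mu_r}{D_r}+\kappa_j-\lambda\mu_*,\tag{8}$$

$$M_m=P_m+\frac1{D_m}\Big(3\mu_*-\nu_0+c\sum_{j=1}^m(\kappa_j-\lambda\mu_*)\Big).\tag{9}$$

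**Lemma 3.** *Every iterate satisfies $\|u\|_\infty\le u_1+c$. Consequently, for $1\le m\le k$,*

$$M_1\le u_1+2,\qquad M_*\ge3u_0-\frac{cu_1}{D_k}-1\ge3u_0-M_m-1.\tag{10}$$

*Proof.* Let $X=\max_j(u_j-u_1)$, and suppose that $X>c$ at some index. Let $j\ne1$ attain the maximum there, and put $U=u_j>c$. Then $\Delta X\le\Delta(u_j-u_1)$, and neither coordinate is truncated.

In $\Delta(u_j-u_1)$, every $\Delta\mu_m$ has a nonpositive coefficient. That of $\Delta\mu_1$ is at most $-1/(2c)$, and $M_1\le2U/c\le U/8$. Positive coefficients come only from $z_*$ when $j=0$, and only from $e_j$ and $z_\circ$ otherwise. They sum to at most $4$, and the corresponding margins are at least $U/4$. By (7),

$$\Delta X\le4K\eta e^{-U/4}-\frac{\eta}{2cK}e^{-U/8}<0 .$$

Lemma 1b gives $X\le c$. Then $M_1\le2(u_1+c)/c\le u_1+2$. Also

$$\lambda\sum_{j\ge1}u_j\le\lambda d(u_1+c)\le\frac{cu_1}{D_k}+1\le M_m+1,$$

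which proves (10). □

### 2.4. Number of iterations and convergence

Write $\exp_0(t)=t$ and $\exp_{m+1}(t)=e^{\exp_m(t)}$, and put $\tau=1/(c^5\lambda)\ge1$.

**Theorem 1.** *Assume (3), $\alpha_0\le\alpha\le2\alpha_0$ and $\rho>L$. Run Algorithm 1 on the dataset of Section 2.2.*

*a) For every sequence of batches and all $1\le l\le\exp_k(\tau)$, every row of $W^l$ is nonzero and $f(w^l)\ge\inf f+\lambda$.*

*b) If $\alpha/\alpha_0\ge1+1/\exp_{k-1}(1)$, the conclusion of a) holds for all $l\ge1$.*

*c) If $\alpha=\alpha_0$, then $\{w^l\}$ is bounded for every sequence of batches.*

*d) If $\alpha=\alpha_0$, then $f$ has exactly one global minimizer $w^*$ with $b_1+b_2=0$. The last row of $W^*$ is its only zero row, and every row has norm at most $c^2\log(1/\lambda)/\alpha$. Under uniform sampling, almost surely $w^l\to w^*$ and the last row of $W^l$ is zero for all large $l$.*

*Proof.* **a)** Call an index $l$ *regular* if, at all indices up to $l$,

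$$\nu_0\le1,\qquad\mu_*\le c/2,\qquad\kappa_j\le c/2\quad(1\le j\le k).$$

Index $0$ is regular. At regular indices, (8) and (9) give

$$|M_m-P_m|\le1,\qquad u_0\ge P_1+3\mu_*-1\ge M_1-2,\qquad\lambda\mu_*\le1.\tag{11}$$

Unless stated otherwise, the estimates below are made at regular indices.

*Step 1: $\mu_*$ and the $\kappa_j$ stay small.* Since $P_m\ge P_k$, (7) and (11) give $\Delta\mu_m\le C\Delta\mu_k$. Hence $\mu_m\le C\mu_k$ and $P_k\le Ck\mu_k/D_k$. By (8), (10) and (11),

$$u_j-M_k\ge\frac{(c-Ck)\mu_k}{D_k}+\kappa_j-2,\qquad M_*-M_k\ge P_k+9\mu_*-6 .$$

So, by (7), each $X\in\{\kappa_1,\dots,\kappa_k,\mu_*\}$ satisfies

$$e^X\Delta X\le Ce^{-\mu_k/D_k}\Delta\mu_k.$$

By Lemma 1a, the sequence $e^X+CD_ke^{-\mu_k/D_k}$ has nonpositive drift. Therefore $e^X\le1+CD_k\le c^3$.

*Step 2: the tower.* Put $q=c^2/D_k^2$. Then $P_m-P_{m+1}\ge q\mu_m$ for $m<k$, and $P_k\ge q\mu_k$. Define one more sequence by $\mu_{k+1}^l=l$, so that $\Delta\mu_{k+1}\ge1$. From (7) and (11),

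$$e^{q\mu_m}\Delta\mu_m\le C\Delta\mu_{m+1}\qquad(1\le m\le k).$$

Lemma 1 gives $e^{q\mu_m}\le1+Cq\mu_{m+1}$. In terms of $\xi_m=q\mu_m/(2C)$ this reads $e^{2C\xi_m}\le1+2C^2\xi_{m+1}$. For $\xi\ge1$ we have $e^{2C\xi}-1\ge e^\xi(e^{2C-1}-1)\ge2C^2e^\xi$. Thus $\xi_m\ge1$ implies $\xi_{m+1}\ge e^{\xi_m}$. Since $l\ge\xi_{k+1}$ and $u_0\ge2C\xi_k-1$,

$$\xi_1\ge1\quad\Longrightarrow\quad l\ge\exp_k(\xi_1)\ \text{ and }\ u_0\ge\exp_{k-1}(\xi_1).\tag{12}$$

*Step 3: the first irregular index.* We have $2C^2\varepsilon/q\le80C^2c^2k^3\lambda\le1/(8\tau)$. By (7) and $u_0\ge M_1-2$,

$$\Delta\nu_0\le C\varepsilon e^{-(\theta-1)u_0}\Delta\mu_1\le\frac{e^{-(\theta-1)u_0}}{8\tau}\Delta\xi_1.\tag{13}$$

In particular $\nu_0\le\xi_1/(8\tau)$.

Suppose that there is a first irregular index $l$. All $t_i(l)$ are regular, so each sequence of Step 1 is at most $3\log c+2\eta\le c/2$ at $l$. Hence $\nu_0^l>1$. As $\Delta\nu_0\le1/2$, some regular $t<l$ has $\nu_0^t\ge1/2$. There $\xi_1\ge\tau$, and (12) gives $t\ge\exp_k(\tau)$. Thus all indices up to $\exp_k(\tau)$ are regular.

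*Step 4: the last variable.* Let $X=u_{k+1}-2u_{k+2}-\lambda\mu_*$. Truncation can only increase $u_{k+2}$, so (6) gives

$$\Delta X\le-\tfrac14\Delta\mu_\circ+\Delta\kappa_{k+1}+2\Delta\nu_{k+2}\le1 .$$

Suppose that $X>2\log c$ at a regular index, and take the first one. There $\Delta X>0$ and

$$2\log c\le u_{k+1}-2u_{k+2}\le2\log c+2 .$$

The left inequality gives $u_{k+1}\ge M_\circ+\log c$. The right one gives

$$M_\circ\le u_{k+2}+\log c.\tag{14}$$

By (7),

$$\Delta\kappa_{k+1}+2\Delta\nu_{k+2}\le K^2(1/c+2\varepsilon c)\Delta\mu_\circ<\tfrac14\Delta\mu_\circ,$$

which contradicts $\Delta X>0$. So $X\le2\log c$ at all regular indices, and (14) holds at all of them.

If $u_{k+2}=0$ at a regular $l\ge1$, then by (14) the expression in parentheses in (6) is at least $\eta/(4Kc)-2\eta\lambda-2\eta\varepsilon>0$, which is impossible. Together with Lemma 2, this shows that every row of $W^l$ is nonzero.

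*Step 5: the objective.* Match variable $0$ with $a_1$, variable $k+2$ with $z_\circ$, and every other variable $j$ with $e_j$. By (11) and (14), each matched pair has $0\le M_z\le u_j+\log c$. Hence $2\ell(M_z)\ge e^{-M_z}\ge\varepsilon e^{-u_j}$. Now (4) gives $f\ge d\lambda$, and (5) completes the proof of a).

**b)** By induction on $m$, $\exp_m(\xi)\ge\xi\exp_m(1)$ for $\xi\ge1$. So (12) and the hypothesis give $(\theta-1)u_0\ge\xi_1-1$ at every regular index, the case $\xi_1<1$ being trivial. By (13) and Lemma 1a, the sequence $\nu_0+\frac18e^{1-\xi_1}$ has nonpositive drift there. Hence $\nu_0\le e/8<1/2$ at all regular indices. By Step 3 there is no irregular index, so Steps 4 and 5 apply for all $l\ge1$.

**c)** Now $\theta=1$, and we work at arbitrary indices. Put $A_m=u_0-M_m$ and $R=K^2/\varepsilon$. By (8), (9) and $\Delta\kappa_j\ge0$,

$$\Delta A_m\le\sum_{r<m}\Delta\mu_r+4\Delta\mu_*-\tfrac34\Delta\nu_0.\tag{15}$$

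By (7) and (10),

$$\Delta\mu_m\le Re^{A_m}\Delta\nu_0,\qquad\Delta\mu_*\le Re^{1-u_0-A_m}\Delta\nu_0,\qquad\Delta\kappa_1\le C\Delta\mu_1.\tag{16}$$

Let $\omega=1+3(1+C)/\lambda$ and $\delta=1/(4k\omega)$. Define sequences by $V_0=0$ and

$$G_m=A_m+V_{m-1},\qquad E_m=4\big(Re^{G_m}-\delta\big)_+,\qquad V_m=V_{m-1}+E_m .$$

We claim that for $0\le m\le k$ there are finite constants $B_m$ and $U_m$ such that $V_m\le B_m$ at all indices, and

$$\Delta V_m\le-\sum_{r\le m}\Delta\mu_r+m\delta\,\Delta\nu_0\quad\text{whenever }u_0\ge U_m.\tag{17}$$

For $m=0$ take $B_0=0$ and $U_0=1$. Assume the claim for $m-1$. Choose $U_m\ge U_{m-1}$ with $R^2\delta^{-1}e^{1+B_{m-1}-U_m}\le1/16$. At an index with $u_0\ge U_m$ there are two cases.

- If $Re^{G_m}\le\delta$, then $E_m=0$ at this index, so $\Delta E_m\le0$. Since $A_m\le G_m$, (16) gives $\Delta\mu_m\le\delta\Delta\nu_0$.
- If $Re^{G_m}>\delta$, then $e^{-A_m}\le R\delta^{-1}e^{B_{m-1}}$, and (16) gives $\Delta\mu_*\le\Delta\nu_0/16$. Adding (15) to (17) for $m-1$ yields $\Delta G_m\le-\Delta\nu_0/4$. By Lemma 1a and (16), $\Delta E_m\le-Re^{G_m}\Delta\nu_0\le-\Delta\mu_m$.

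In both cases (17) holds and $\Delta E_m\le0$. At indices with $u_0<U_m$ we have $E_m\le4Re^{U_m+B_{m-1}}$. By Lemma 1b this bound holds at all indices, which proves the claim.

Consider $Y=u_0+3u_1/\lambda+\omega V_k$. The terms in $\mu_*$ cancel in $u_0+3u_1/\lambda$, so (8) and (16) give

$$\Delta(u_0+3u_1/\lambda)\le\omega\sum_{r\le k}\Delta\mu_r-\Delta\nu_0 .$$

With (17), this shows that $\Delta Y\le0$ whenever $u_0\ge U_k$. On the other hand, property (i) and (4) give $-2M_*\le2\ell(M_*)\le n\log2$, so $\lambda u_1\le3u_0+n$. Hence $Y$ is bounded on the indices with $u_0<U_k$. By Lemma 1b, $Y$ is bounded on all indices. Lemmas 2 and 3 then bound $w^l$.

**d)** Put $p_z=2\psi(M_z)$. Then $0<p_z<2$, $p_z\le2e^{-M_z}$ and $2\ell''(M_z)=p_z(1-p_z/2)$. If $M_z\ge0$, also $e^{-M_z}\le p_z\le1$. On the orthant $u\ge0$, with one-sided derivatives on its boundary,

$$\partial_j\Phi=\varepsilon e^{-u_j}-\sum_zp_zz_j .$$

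Call $u\ge0$ *stationary* if $\partial_j\Phi\ge0$ for all $j$, with equality when $u_j>0$. Let $\mathcal F=\{u\ge0:u_{k+2}=0\}$.

*Step 1: limit points.* Consider a run satisfying the conclusion of (ii). It has a limit point $(u,\beta)$ by c). Passing to the limit in (6) gives $\sum_z[\psi(M_z+\beta)-\psi(M_z-\beta)]=0$, so $\beta=0$. It then gives $u=(u-\eta\nabla\Phi(u))_+$, so $u$ is stationary. In particular, a stationary point exists.

If $u\ge0$ and $u_j=0$ with $j\le k+1$, then $\partial_j\Phi<0$. Indeed $p_{e_j}=1$ when $j\ge1$, and $p_*\ge1$ when $j=0$. So a stationary point has $u_j>0$ and $\partial_j\Phi=0$ for all $j\le k+1$. Moreover, $\partial_{k+1}\Phi=0$ implies

$$\partial_{k+2}\Phi=\varepsilon e^{-u_{k+2}}+p_{e_{k+1}}-\varepsilon e^{-u_{k+1}}>0.\tag{18}$$

Thus the stationary points are exactly the points of $\mathcal F$ at which $\partial_0\Phi,\dots,\partial_{k+1}\Phi$ vanish.

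*Step 2: the Hessian.* Put $\tilde p_z=p_z-\varepsilon e^{-u_j}$ for $z=e_j$, and $\tilde p_z=p_z$ otherwise. These numbers are positive. Let $\sum'$ denote summation over $z\ne z_*$, and let $r=\sum_mp_m/D_m$. At a stationary point,

$$r+3p_*=\varepsilon e^{-u_0},\qquad{\sum}'\tilde p_zz_j=\lambda p_*\quad(1\le j\le k+1).\tag{19}$$

The equation for $j=1$ gives $cr\le\lambda p_*$, so $3p_*\le\varepsilon e^{-u_0}\le4p_*$. Every $z\ne z_*$ satisfies

$$z_1+\dots+z_{k+1}\ge\frac1{2c}.\tag{20}$$

Summing (19) over $j$ therefore gives $\sum'\tilde p_z\le2c(k+1)\lambda p_*$.

Let $v\ne0$ have $v_{k+2}=0$, and put $s=v_1+\dots+v_{k+1}$. We have $2\ell''(u_j)-\varepsilon e^{-u_j}\ge p_{e_j}/4$ for $1\le j\le k+1$, and $p_*\le\varepsilon$. Hence

$$v^T\nabla^2\Phi\,v\ge\tfrac34p_*(3v_0-\lambda s)^2-4p_*v_0^2+\tfrac14{\sum}'\tilde p_z\langle z,v\rangle^2 .$$

The right side is positive, as three cases show.

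- If $v_0=0$, one of the terms $z=e_j$ is positive.
- If $v_0\ne0$ and $\lambda|s|\le|v_0|/2$, the first term is at least $\frac{75}{16}p_*v_0^2>4p_*v_0^2$.
- If $v_0\ne0$ and $\lambda|s|>|v_0|/2$, then $|\sum'\tilde p_z\langle z,v\rangle|=|rv_0+\lambda p_*s|\ge p_*|v_0|/3$. By Cauchy–Schwarz, $\sum'\tilde p_z\langle z,v\rangle^2\ge p_*v_0^2/(18c(k+1)\lambda)>16p_*v_0^2$.

*Step 3: uniqueness and convergence.* Fix $u_0\ge0$. On $\mathcal F$, the Hessian of $\Phi$ in $(u_1,\dots,u_{k+1})$ is positive definite, thanks to the terms $z=e_j$. The function is coercive in these variables because of $z_*$. Its unique minimizer has positive coordinates by Step 1, and it depends smoothly on $u_0$ by the implicit function theorem. Let $\varphi(u_0)$ be the minimum value.

The zeros of $\varphi'$ correspond bijectively to the stationary points. At each zero, $\varphi''$ is a Schur complement of the Hessian of Step 2, so it is positive. Therefore $\varphi'$ has only one zero, and this zero minimizes $\varphi$. We conclude that there is exactly one stationary point $u^*$, and that it is the unique minimizer of $\Phi$ on $\mathcal F$.

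Under uniform sampling, c), (ii) and Step 1 give $(u^l,\beta^l)\to(u^*,0)$ almost surely. For $j=k+2$, the expression in parentheses in (6) tends to $-\eta\,\partial_{k+2}\Phi(u^*)$, which is negative by (18). Hence $u^l_{k+2}=0$ for all large $l$.

*Step 4: global optimality.* The ray used for (5) lies in $\mathcal F$, so $\Phi(u^*)\le(d-1)\varepsilon$. Let $u\in\mathbb R^d$ satisfy $\Phi(u)\le\Phi(u^*)$. Since $d\varepsilon<2\ell(3)$, all margins exceed $3$. Thus $u_1,\dots,u_{k+1}$ and $u_{k+1}+u_{k+2}$ are positive, and $u_0\ge1$.

Suppose that $u_{k+2}>0$, and replace $(u_{k+1},u_{k+2})$ by $(u_{k+1}+u_{k+2},0)$. The margins $M_\circ$ and $M_*$ do not change, and $2\ell(t)-\varepsilon e^{-t}$ decreases for $t\ge0$. So $\Phi$ strictly decreases.

Suppose that $u_{k+2}<0$. Using $2\ell(u_j)\ge\varepsilon e^{-u_j}$ for $1\le j\le k+1$, we have

$$\Phi(u)\ge(d-1)\varepsilon-\varepsilon e^{-u_0}+\varepsilon\big(1-e^{-|u_{k+2}|}\big).\tag{21}$$

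This forces $|u_{k+2}|\le1$. Setting $u_{k+2}=0$ increases $M_\circ$, raises $2\ell(M_*)$ by at most $2\lambda|u_{k+2}|$, and lowers the penalty by at least $\varepsilon|u_{k+2}|/2$. Again $\Phi$ strictly decreases.

Either case gives a point of $\mathcal F$ with value below $\Phi(u^*)$, which is impossible. So $u\in\mathcal F$, and $u=u^*$. The equality case of (4) now gives the unique minimizer $w^*$.

*Step 5: size.* Being a limit of iterates, $u^*$ satisfies the inequalities of Lemma 3. Put $\Lambda=\log(1/\lambda)$ and $y=cu_1^*/D_k$, and recall that $p_*\ge\varepsilon e^{-u_0^*}/4$. Together with $p_*\le2e^{-M_*}$ and (10), this gives $2u_0^*\le y+\Lambda+1$. Equation (19) for $j=1$ gives $\lambda p_*\le4e^{-y}$, hence $y\le u_0^*+2\Lambda+1$. So $y\le5\Lambda+3\le6\Lambda$, and

$$\|u^*\|_\infty\le12ck\Lambda+c\le c^2\Lambda.\qquad\square$$

## 3. Application to Iteration Bounds and to the Choice of DC Decomposition

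In this section $\alpha=\alpha_0$.

### 3.1. Iteration bounds and stopping rules

Take $\alpha=\sqrt2$, $c=10^{20}k$, $\lambda=c^{-5}$ and $\rho=6$. The data are then rational numbers in $[-3,3]$ with $O(\log k)$ bits each. The quantities $n$, $d$, $1/\lambda$ and $\|w^*\|$ are at most polynomial in $k$. By Theorem 1, SDCA needs more than $\exp_k(1)$ iterations to reach the support of $W^*$, or to come within $\lambda/2$ of the optimal value. No tower of fixed height in these quantities can therefore bound either time.

The variable that is kept is also redundant for the original problem with penalty $\lambda\|W\|_{2,0}$. At any point where that objective is below $d\lambda$, all margins exceed $3$, so exactly the first $d-1$ variables are selected. The ray used for (5) contains such points.

The delay involves no other critical point. The iterates stay in the cone $\{W_{:,1}=-W_{:,2}\ge0,\ b_1=-b_2\}$. Any critical point of $f$ in this cone has $\beta=0$ and stationary $u$, so it equals $w^*$. Instead, the iterates travel far away and return. A run that converges to $w^*$ has an irregular index, so by (12) and Step 3 of part a) it reaches $u_0\ge\exp_{k-1}(\tau)$.

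Small steps do not detect this. By (i) and $\rho>1/2$, the test $\|w^l-w^{l-1}\|\le\epsilon$ succeeds at some $l\le1+3/\epsilon^2$. Whenever $1+3/\epsilon^2\le\exp_k(\tau)$, it stops the algorithm with the wrong set of variables.

### 3.2. Comparison of two DC decompositions

One can also keep the loss in the convex part and write $f=G-H$ with

$$G=\frac1n\sum_if_i+\lambda\alpha\sum_j\|W_{j,:}\|_2,\qquad H=\lambda\tilde h.\tag{22}$$

Each DCA iteration then solves a group Lasso problem with an added linear term. Closely related reweighting schemes are known to need few iterations under statistical assumptions (Zhang, 2010; Fan et al., 2014). On our dataset this can be checked directly.

**Theorem 2.** *Assume (3) and $\alpha=\alpha_0$. Let $\hat w^l$ be the iterates of DCA for (22) on the dataset of Section 2.2, started at zero.*

*a) For every $l\ge1$, the matrices $\hat W^l$ and $W^*$ have the same nonzero rows.*

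*b) For every $l\ge2$, $f(\hat w^l)\le\min f+\lambda/c$.*

*Proof.* **a)** Suppose that the current iterate has opposite columns and coordinates $\hat u\in\mathcal F$, as it does initially. Put $\pi_j=e^{-\hat u_j}\in(0,1]$, so that $\pi_{k+2}=1$. As in (4), the next iterate has opposite columns and $\beta=0$, and its coordinates minimize

$$2\sum_z\ell(M_z)+\varepsilon\sum_j\big(|u_j|-(1-\pi_j)u_j\big).$$

This function is coercive, and it is strictly convex because $Z$ spans $\mathbb R^d$. As in Step 1 of Theorem 1d, its minimizer over $\mathcal F$ has $u_j>0$ and

$$\sum_zp_zz_j=\varepsilon\pi_j\qquad(0\le j\le k+1).\tag{23}$$

At this point

$$\sum_zp_zz_{k+2}=\tfrac14p_\circ-\lambda p_*=\varepsilon\pi_{k+1}-p_{e_{k+1}}\in(-2\lambda,\varepsilon).$$

So the optimality condition for $u_{k+2}=0$ holds too, and the point is the unconstrained minimizer. Induction proves a).

**b)** By (23), $p_*\le\varepsilon\pi_0/3$, so $M_*>0$. It follows that

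$$e^{-3u_0}\le e^{-M_*}\le p_*\le\varepsilon,\qquad e^{-u_j}\le p_{e_j}\le\varepsilon+\lambda p_*\le2\varepsilon\quad(1\le j\le k+1).$$

From the second subproblem on, we therefore have $\pi_0\le\varepsilon^{1/3}$ and $\pi_j\le2\varepsilon$ for $1\le j\le k+1$. Summing (23) over these $j$ and using (20) gives

$$\sum_zp_z\le\tfrac13\varepsilon^{4/3}+6c(k+1)\varepsilon^2\le\varepsilon^{4/3}.$$

All margins are nonnegative, so $\ell(M_z)\le p_z$. Hence $\Phi(\hat u^l)\le(d-1)\varepsilon+2\varepsilon^{4/3}$ for $l\ge2$.

At $u^*$, (19) likewise gives $e^{-3u_0^*}\le\varepsilon$. Inequality (21) also holds there, so $\Phi(u^*)\ge(d-1)\varepsilon-\varepsilon^{4/3}$. Dividing by $n$, the gap is at most $3\varepsilon^{1/3}\lambda\le\lambda/c$. □

From the same starting point, two iterations with (22) thus achieve an accuracy that $\exp_k(\tau)$ iterations with (2) do not.

## 4. Conclusions

The almost sure convergence of SDCA cannot be supplemented by an elementary bound on the time needed to settle the selected variables or to approach the limiting objective value. This is so for the logistic model for which the algorithm was designed, even when it converges to the global minimizer. No batch size, sampling rule or choice of $\rho>L$ removes the delay. On the same instances, a change of DC decomposition does remove it.

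These are worst-case statements in exact arithmetic. Our data are separable and degenerate, the start is at zero, and the constants are large. The lower bound holds for an interval of values of $\alpha$, but we prove convergence only at its left endpoint. We make no claim about generic data, other penalties, or variants with extrapolation. Whether a tower of linear height is the worst possible behavior for convergent runs is left open.

## References

Abbaszadehpeivasti, H., de Klerk, E., and Zamani, M. On the rate of convergence of the difference-of-convex algorithm (DCA). *Journal of Optimization Theory and Applications*, 202, 2024.

Bradley, P. S. and Mangasarian, O. L. Feature selection via concave minimization and support vector machines. In *ICML*, pp. 82–90, 1998.

Defazio, A., Caetano, T., and Domke, J. Finito: A faster, permutable incremental gradient method for big data problems. In *ICML*, pp. 1125–1133, 2014.

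Du, S. S., Jin, C., Lee, J. D., Jordan, M. I., Póczos, B., and Singh, A. Gradient descent can take exponential time to escape saddle points. In *Advances in Neural Information Processing Systems*, 2017.

Fan, J., Xue, L., and Zou, H. Strong oracle optimality of folded concave penalized estimation. *Annals of Statistics*, 42(3), 2014.

Gratton, S. and Toint, Ph. L. Iteration complexity of the Difference-of-Convex Algorithm for unconstrained optimization: a simple proof. arXiv:2601.15970, 2026.

Latafat, P., Themelis, A., and Patrinos, P. Block-coordinate and incremental aggregated proximal gradient methods for nonsmooth nonconvex problems. *Mathematical Programming*, 193, 2022.

Le Thi, H. A., Le, H. M., Phan, D. N., and Tran, B. Stochastic DCA for the large-sum of non-convex functions problem and its application to group variable selection in classification. In *ICML*, PMLR 70, pp. 3394–3403, 2017.

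Le Thi, H. A., Le, H. M., Phan, D. N., and Tran, B. Stochastic DCA for minimizing a large sum of DC functions with application to multi-class logistic regression. *Neural Networks*, 132:220–231, 2020.

Le Thi, H. A., Luu, H. P. H., Le, H. M., and Pham Dinh, T. Stochastic DCA with variance reduction and applications in machine learning. *Journal of Machine Learning Research*, 23(206):1–44, 2022.

Mairal, J. Incremental majorization-minimization optimization with application to large-scale machine learning. *SIAM Journal on Optimization*, 25(2), 2015.

Nguyen, A. D., Yurtsever, A., Sra, S., and Toh, K.-C. Improved rates for stochastic variance-reduced difference-of-convex algorithms. arXiv:2509.11657, 2025.

Nutini, J., Schmidt, M., and Hare, W. "Active-set complexity" of proximal gradient: How long does it take to find the sparsity pattern? *Optimization Letters*, 13, 2019.

Pham Dinh, T. and Le Thi, H. A. Convex analysis approach to DC programming: Theory, algorithms and applications. *Acta Mathematica Vietnamica*, 22(1):289–355, 1997.

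Poon, C., Liang, J., and Schönlieb, C.-B. Local convergence properties of SAGA/Prox-SVRG and acceleration. In *ICML*, 2018.

Qian, X., Sailanbayev, A., Mishchenko, K., and Richtárik, P. MISO is making a comeback with better proofs and rates. arXiv:1906.01474, 2019.

Soudry, D., Hoffer, E., Nacson, M. S., Gunasekar, S., and Srebro, N. The implicit bias of gradient descent on separable data. *Journal of Machine Learning Research*, 19, 2018.

Zhang, T. Analysis of multi-stage convex relaxation for sparse regularization. *Journal of Machine Learning Research*, 11, 2010.
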